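# The Exact Approximability of Half-Duplex Routing in Reciprocal Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the Half-Duplex (HD) route with the largest approximate capacity is known to be NP-hard, and the standard widest-path rule guarantees only half of the optimum. The hardness proof uses one-way links, whereas wireless channel gains are reciprocal. This paper asks how much reciprocity helps. For Gaussian networks with reciprocal gains and transmit powers within a factor $\kappa$ of each other, we design a near-linear-time algorithm with the following guarantee. If some route has approximate capacity $C$, the algorithm finds one with approximate capacity at least

$$\Phi_\kappa(C)=\max\left\{\frac C2,\ \left(\frac1{2C}+\frac1{\log_2\left(1+(2^C-1)/\kappa\right)}\right)^{-1}\right\}.$$

We then prove that exceeding this guarantee by any constant is NP-hard, for every fixed $C>0$ and rational $\kappa\ge1$. Unless P = NP, the best worst-case ratio is therefore $2/3$ with equal powers, and it falls to $1/2$ exactly at $\kappa=3/2$. The hardness proof substitutes a satisfiability instance into itself to imitate one-way links. We also determine for which frame lengths joint routing and scheduling is polynomial.

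## I. Introduction

An HD relay cannot listen and transmit at the same time, so the rate of a route depends on pairs of consecutive links. Ezzeldin, Cardone, Fragouli and Tuninetti [1] expressed the approximate capacity of a route in closed form, and used this expression to prove that choosing the best route is NP-hard. Their reduction needs links that work in one direction only. In a wireless network, however, the two directions of a link see the same channel gain, and their capacities differ because the two ends use different powers. It is thus natural to ask how good a route can be found efficiently when the gains are reciprocal.

The main result of this work answers this question at every rate and for every spread of the transmit powers. We give an algorithm, based on augmenting paths for matchings, that achieves the function $\Phi_\kappa$ above. We also prove that $\Phi_\kappa$ cannot be improved at any point unless P = NP. The answer has three features:

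1. With equal powers, two thirds of the optimum can be found efficiently, and a frame of three slots suffices to achieve it.
2. At low rates this advantage is fragile: a power spread of $3/2$ (1.76 dB) makes the problem as hard to approximate as with one-way links.
3. For any fixed spread, the ratio returns to $2/3$ as the rate grows.

**Related Work.** The hardness result of [1] was developed in [2], [3], which also solve the problem in networks with polynomially many cycles. These works consider directed graphs. As noted in [2], the widest path can lose a factor of two, and the reduction in [1] implicitly shows that this factor is unavoidable in directed graphs. We are not aware of an earlier guarantee above $1/2$, or of an earlier hardness result, for reciprocal networks.

The closest combinatorial results concern paths with forbidden pairs of consecutive edges. Szeider [4] classified the undirected version of this problem by the pattern of pairs allowed at each vertex; see [5] for later work. In directed graphs, even forbidding two consecutive arcs of the same color is NP-complete [6]. Our matching step is one of Szeider's tractable cases, and its gadget follows an idea of Edmonds reported in [7]. For $\kappa=1$, the pattern in our reduction (a triangle with a pendant edge) is one of Szeider's hard cases. The equal-power threshold thus rests on known ideas.

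With unequal powers, whether a pair of links is acceptable depends on the direction of travel, and the classification of [4] no longer applies. This case needs a new argument for both bounds. Our reduction uses the classical layout with two paths per variable [8]. It also replaces edges by copies of an instance, as is done for gap amplification in [9]. Here the copies serve a different purpose, which is to impose a direction of travel.

**Paper Organization.** Section II defines the model. Section III states and discusses the results. Section IV replaces the capacity of a route by a condition that does not depend on direction. Section V gives the algorithm and treats short frames. Section VI concludes the paper. Appendix A contains two calculus proofs, and Appendix B proves the hardness result.

## II. System Model

A *reciprocal network* is a connected undirected graph $G=(V,E)$ with a source $S$ and a destination $D$. We assume that $S$ and $D$ are not adjacent, since a direct link can be examined separately. Node $v$ transmits with power $P_v>0$, edge $uv$ has gain $g_{uv}=g_{vu}>0$, and the Gaussian noise has unit variance. Powers and gains are rational. The capacity of the link from $u$ to $v$ is

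$$\ell_{uv}=\log(1+P_u\,g_{uv}),$$

where logarithms are in base 2. The *power spread* of the network is $\max_{u,v}P_u/P_v$. The model also covers unequal noise variances $\sigma_v^2$: replace $P_v$ by $P_v\sigma_v^2$ and $g_{uv}$ by $g_{uv}/(\sigma_u^2\sigma_v^2)$.

A *route* $\mathcal P$ is a simple path $S=v_0,v_1,\dots,v_{N+1}=D$, and we write $\ell_i=\ell_{v_{i-1}v_i}$. As in [1], a route is operated as a line network, in which each node hears only its predecessor. By [1, Theorem 1], its approximate capacity is

$$\mathsf C_{\mathcal P}=\min_{i\in[1:N]}\frac{\ell_i\,\ell_{i+1}}{\ell_i+\ell_{i+1}}. \tag{1}$$

This quantity is within $O(N)$ bits of the Shannon capacity of the route [1, Sec. II]. We call $1/\ell_i+1/\ell_{i+1}$ the *load* of relay $v_i$, so that $1/\mathsf C_{\mathcal P}$ is the largest load on the route. We let $\mathsf C^\star=\max_{\mathcal P}\mathsf C_{\mathcal P}$.

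**Definition 1.** A *$K$-slot schedule* divides time into $K$ equal slots and uses one listen/transmit state in each slot. We denote by $\mathsf C^{(K)}_{\mathcal P}$ the largest rate of $\mathcal P$ under such a schedule.

If link $i$ is active in $n_i$ slots, the rate is $\min_i n_i\ell_i/K$ [1, Sec. IV]. The HD constraint requires $n_i+n_{i+1}\le K$. This condition is also sufficient: even links take the first slots and odd links take the last ones [1, Sec. V]. Hence

$$\mathsf C^{(K)}_{\mathcal P}=\max\left\{\min_i\frac{n_i\ell_i}{K}\ :\ n_i\in\mathbb Z_{\ge0},\ n_i+n_{i+1}\le K\right\}. \tag{2}$$

For $r\ge1$ and $z>0$, let

$$\psi_r(z)=\log\left(1+\frac{2^z-1}{r}\right).$$

This is what remains of a link capacity $z$ when the signal-to-noise ratio is divided by $r$. It increases with $z$, decreases with $r$, and satisfies $\psi_1(z)=z$ and $\psi_r\circ\psi_{r'}=\psi_{rr'}$. Finally, define

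$$\Gamma_\kappa(C)=\left(\frac1{2C}+\frac1{\psi_\kappa(C)}\right)^{-1},\qquad \Phi_\kappa(C)=\max\left\{\frac C2,\ \Gamma_\kappa(C)\right\}. \tag{3}$$

Both functions are continuous and increasing in $C$, and $\Phi_\kappa(C)\le 2C/3$.

## III. Main Results and Discussion

Our main result has an algorithmic part and a matching hardness part.

**Theorem 1.** *Fix a rational $\kappa\ge1$ and consider reciprocal networks with power spread at most $\kappa$.*

*(a) A route with $\mathsf C_{\mathcal P}\ge\Phi_\kappa(\mathsf C^\star)$ can be found with $O(|E|\log|E|)$ operations.*

*(b) For every fixed $C>0$ and $0<\varepsilon<C/3$, it is NP-hard to distinguish networks with $\mathsf C^\star\ge C$ from networks with $\mathsf C^\star\le\Phi_\kappa(C)+\varepsilon$. It is also NP-hard to find a route with $\mathsf C_{\mathcal P}>\Phi_\kappa(C)+\varepsilon$ given that $\mathsf C^\star\ge C$. Both statements hold for networks with maximum degree six, at most two power levels and three values of the gain.*

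**Converse.** The two terms of $\Phi_\kappa$ correspond to two ways in which a route can fail. Two consecutive links of capacity $C$ give the rate $C/2$. A link of capacity $C$ crossed from its low-power end, followed by a link of capacity $2C$, gives the rate $\Gamma_\kappa(C)$. In Appendix B we build a network from a Boolean formula. If the formula is satisfiable, some route has rate $C$. Otherwise, every route fails in one of these two ways, up to an arbitrarily small change in $C$.

Taking the worst case over $C$ gives the following corollary, which is proved in Appendix A.

**Corollary 2.** *For reciprocal networks with power spread at most a fixed rational $\kappa\ge1$, the approximation ratio*

$$\alpha_\kappa=\max\left\{\frac12,\ \frac{2}{2\kappa+1}\right\}$$

*is achievable in polynomial time, and achieving any larger constant ratio is NP-hard. Moreover, $\Phi_\kappa(C)/C$ is nondecreasing in $C$. It tends to $\alpha_\kappa$ as $C\to0$ and to $2/3$ as $C\to\infty$.*

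The same tools settle the complexity of choosing a route together with a short schedule.

**Theorem 3.** *Fix an integer $K\ge2$ and a rational $\kappa\ge1$. In reciprocal networks with power spread at most $\kappa$, a route that maximizes $\mathsf C^{(K)}_{\mathcal P}$ can be found with $O(|E|\log|E|)$ operations if $K=2$, or if $K=3$ and $\kappa=1$. In every other case the problem is NP-hard.*

**Remark 1. When does reciprocity help?** By (3), $\Phi_\kappa(C)>C/2$ exactly when $\psi_\kappa(C)>2C/3$. With $y=2^{C/3}$, this reads $\kappa<(y^3-1)/(y^2-1)$, that is,

$$\kappa<2^{C/3}+\frac1{1+2^{C/3}}.$$

The tolerable spread starts at $3/2$ and eventually grows by about 1 dB per bit of rate. For $\kappa=2$, the ratio $\Phi_\kappa(C)/C$ is $1/2$ at low rates, about $0.53$ at $C=3$, and about $0.62$ at $C=10$.

**Remark 2. Can a fixed gadget act as a one-way link?** Not when $\psi_\kappa(C)>C/2$. Reversing a link of capacity $\ell\ge C$ leaves at least $\psi_\kappa(\ell)\ge\ell\,\psi_\kappa(C)/C$, because $\psi_\kappa(z)/z$ is nondecreasing (Appendix A). A path of rate $C$ can therefore be travelled backward at rate $\psi_\kappa(C)$, which exceeds $\Phi_\kappa(C)$.

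We avoid this obstacle with a *valve* that depends on the formula. If the formula is satisfiable, the valve can be crossed forward. If it is not, the valve cannot be crossed backward. No single valve needs to have both properties. This suffices, provided that the valves and the network around them encode the same formula.

## IV. Admissible Routes in Reciprocal Networks

In this section we compare (1) with a condition that ignores the direction of travel. For an edge $uv$, let $\hat\ell_{uv}=\max\{\ell_{uv},\ell_{vu}\}$.

**Definition 2.** Given $Z>0$, an edge is *strong* if $\hat\ell\ge2Z$ and *weak* if $Z\le\hat\ell<2Z$. A route is *$Z$-admissible* if each of its edges is strong or weak, and no two consecutive edges are weak.

The following lemma, proved in Appendix A, says that a loss of power costs more time per bit on a weaker link.

**Lemma 4.** *For every $r\ge1$, the function $z\mapsto 1/\psi_r(z)-1/z$ is nonincreasing on $(0,\infty)$.*

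**Lemma 5.** *In a reciprocal network with power spread at most $\kappa$:*

*(i) every route $\mathcal P$ is $\mathsf C_{\mathcal P}$-admissible;*

*(ii) every $Z$-admissible route satisfies $\mathsf C_{\mathcal P}\ge\Gamma_\kappa(Z)$.*

*Proof.* (i) At each relay, $1/\ell_i+1/\ell_{i+1}\le1/\mathsf C_{\mathcal P}$. Hence both capacities are at least $\mathsf C_{\mathcal P}$, and the larger one is at least $2\mathsf C_{\mathcal P}$. Replacing $\ell$ by $\hat\ell$ preserves these bounds.

(ii) Let $u,v,w$ be consecutive nodes of the route. Then $\ell_{uv}=\psi_{r_1}(\hat\ell_{uv})$ and $\ell_{vw}=\psi_{r_2}(\hat\ell_{vw})$, where

$$r_1=\max\{1,P_v/P_u\},\qquad r_2=\max\{1,P_w/P_v\}.$$

The product $r_1r_2$ equals $1$, $P_v/P_u$, $P_w/P_v$ or $P_w/P_u$. Therefore

$$r_1r_2\le\kappa. \tag{4}$$

In other words, the two links of a relay cannot both suffer the full power spread.

At least one of the two edges is strong. Let $r\in\{r_1,r_2\}$ be the factor of that edge, and let $r'$ be the factor of the other edge. Put $z=\psi_{r'}(Z)$, so that $z\le2Z$. The load of $v$ is at most

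$$\frac1{\psi_r(2Z)}+\frac1z\ \overset{\rm(a)}{\le}\ \frac1{2Z}+\frac1{\psi_r(z)}\ =\ \frac1{2Z}+\frac1{\psi_{rr'}(Z)}\ \overset{\rm(b)}{\le}\ \frac1{\Gamma_\kappa(Z)},$$

where (a) is Lemma 4 at the points $z\le2Z$, and (b) follows from (4). ∎

The proof compares only the powers of nodes that are at most two hops apart. In Theorem 1(a) it is therefore enough that $\kappa$ bounds these local ratios.

## V. Finding a Route with the Optimal Guarantee

### A. The Algorithm

As a *running example*, take equal powers and three disjoint two-hop routes with link capacities $(10,10)$, $(9,18)$ and $(8,56)$. Their approximate capacities are $5$, $6$ and $7$.

**Step 1.** We first show how to find a $Z$-admissible route for a given $Z$. Build a graph $G_Z$ with a matching as follows.

- Each relay $v$ has two copies $v'$ and $v''$, joined by a matching edge.
- The nodes $S$ and $D$ have one copy each, $S'$ and $D'$, which are left unmatched.
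- For each strong edge $uv$, join every copy of $u$ to every copy of $v$.
- For each weak edge $uv$, join only $u'$ to $v'$.

An augmenting path runs from $S'$ to $D'$, and it visits the two copies of each of its relays consecutively. It therefore projects to a simple path in $G$. At each relay $v$, one of the two edges is attached to $v''$, and so is strong. The projection is thus $Z$-admissible.

Conversely, take a $Z$-admissible route. At each relay $v$, attach a strong edge of the route to $v''$ and the other edge to $v'$. This gives an augmenting path.

The graph $G_Z$ has size $O(|E|)$, and an augmenting path can be found, or shown not to exist, in linear time [10].

**Step 2.** For a fixed route, the values of $Z$ for which it is admissible form an interval $(0,A]$, where $A=\hat\ell_e$ or $A=\hat\ell_e/2$ for one of its edges $e$. We sort these $2|E|$ candidates and run a binary search with the test of Step 1. This gives the largest value $Z_3$ for which an admissible route exists, together with such a route $\mathcal P_3$.

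*Running example.* The three routes are admissible up to $Z=5$, $9$ and $8$, respectively. Thus $Z_3=9$, and $\mathcal P_3$ is the second route.

**Step 3.** With Dijkstra's algorithm, find a widest route $\mathcal P_2$, that is, one that maximizes $\min_i\ell_i$. Let $Z_2$ be this maximum, and let $Z=\min\{Z_2,Z_3\}$. Output $\mathcal P_3$ if $\psi_\kappa(Z)\ge2Z/3$, and output $\mathcal P_2$ otherwise.

*Running example.* The widest route is the first one, with $Z_2=10$. Since $\kappa=1$, the output is $\mathcal P_3$.

The three steps take $O(|E|\log|E|)$ operations, and no logarithm has to be evaluated. Indeed, $2^{\ell_{uv}}$ is rational for every link and $2^{2Z}$ is rational for every candidate $Z$, so all link comparisons are between rationals. The final test is $(\kappa-1+2^Z)^3\ge\kappa^3\,2^{2Z}$. It has the form $a+b\,2^Z\ge0$ with $a,b$ rational, and is decided by checking signs and squaring.

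### B. Rate Achieved by the Route

Every link of an optimal route has capacity at least $\mathsf C^\star$, so $Z_2\ge\mathsf C^\star$. By Lemma 5(i), also $Z_3\ge\mathsf C^\star$. Hence $Z\ge\mathsf C^\star$.

All links of $\mathcal P_2$ have capacity at least $Z$, so $\mathsf C_{\mathcal P_2}\ge Z/2$. The route $\mathcal P_3$ is $Z$-admissible, so $\mathsf C_{\mathcal P_3}\ge\Gamma_\kappa(Z)$ by Lemma 5(ii). The test in Step 3 holds exactly when $\Gamma_\kappa(Z)\ge Z/2$. The output therefore has approximate capacity at least

$$\Phi_\kappa(Z)\ge\Phi_\kappa(\mathsf C^\star).$$

This proves Theorem 1(a).

### C. Extension to Frames of $K$ Slots

We now prove Theorem 3. A positive rate in (2) requires $n_i\ge1$ for every link.

For $K=2$, this forces $n_i=1$. Hence $\mathsf C^{(2)}_{\mathcal P}=\frac12\min_i\ell_i$, which is maximized by $\mathcal P_2$.

For $K=3$, each link has one or two slots, and no two consecutive links have two. A rate $R>0$ is thus achievable exactly when every link has capacity at least $3R/2$ and, of any two consecutive links, one has capacity at least $3R$. If $\kappa=1$, then $\hat\ell=\ell$, and this says that the route is $(3R/2)$-admissible. Hence $\mathcal P_3$ is optimal, and its three-slot rate is $2Z_3/3\ge2\mathsf C^\star/3$.

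*Running example.* Giving two slots to the link of capacity $9$ and one slot to the link of capacity $18$ achieves the rate $6$.

For the remaining cases, we claim that every route satisfies

$$\frac{K-1}{K}\,\mathsf C_{\mathcal P}\le\mathsf C^{(K)}_{\mathcal P}\le\mathsf C_{\mathcal P}. \tag{5}$$

The upper bound holds because $\mathsf C_{\mathcal P}$ is the best rate over all schedules. For the lower bound, take $n_i=\lceil(K-1)\mathsf C_{\mathcal P}/\ell_i\rceil$. By (1), $n_i+n_{i+1}<(K-1)+2$, so these integers are feasible in (2).

By (5), a route that maximizes $\mathsf C^{(K)}_{\mathcal P}$ has approximate capacity at least $\frac{K-1}K\mathsf C^\star$. If $K\ge4$, or if $K=3$ and $\kappa>1$, then $\frac{K-1}K>\alpha_\kappa$. Finding such a route is then NP-hard by Corollary 2. This proves Theorem 3.

## VI. Conclusion

We determined, assuming P ≠ NP, the largest approximate capacity that an efficient algorithm can guarantee for HD routing in reciprocal Gaussian networks, as a function of the optimal rate and the power spread. The guarantee is attained by one of two routes: the widest path, or a path found by a matching algorithm. Our hard instances use arbitrary reciprocal gains. We do not know whether the same function is the limit when the gains follow a path-loss law in the plane.

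## Appendix A: Proofs of Lemma 4 and Corollary 2

*Proof of Lemma 4.* Let $f(y)=\ln(1+e^y)$ and $s=f'(y)=e^y/(1+e^y)$. Then $f''=s(1-s)$ and $f\le e^y=s/(1-s)$. Consequently,

$$\left(\frac1f\right)''=\frac{2s^2-f\,s(1-s)}{f^3}\ge\frac{s^2}{f^3}>0.$$

Thus $\tau(y)=1/\log(1+e^y)$ is convex. Under the increasing change of variable $z=\log(1+e^y)$, we have

$$\frac1{\psi_r(z)}-\frac1z=\tau(y-\ln r)-\tau(y).$$

The right-hand side is nonincreasing in $y$, because $\tau'$ is increasing. ∎

*Proof of Corollary 2.* The function $\psi_\kappa(C)=\log\big((\kappa-1+2^C)/\kappa\big)$ is convex and vanishes at $0$. Its derivative is $1/\kappa$ at $0$ and tends to $1$ at infinity. Hence $\psi_\kappa(C)/C$ is nondecreasing, with limits $1/\kappa$ and $1$. Since

$$\frac{\Phi_\kappa(C)}C=\max\left\{\frac12,\ \frac2{1+2C/\psi_\kappa(C)}\right\},$$

this ratio is nondecreasing, with limits $\alpha_\kappa$ and $2/3$. Theorem 1(a) therefore achieves the ratio $\alpha_\kappa$.

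Given $\alpha\in(\alpha_\kappa,1]$, choose $C$ and $\varepsilon<C/3$ such that $\Phi_\kappa(C)+\varepsilon<\alpha C$. An algorithm with ratio $\alpha$ would solve the search problem of Theorem 1(b). ∎

## Appendix B: Exceeding $\Phi_\kappa$ is NP-Hard

We prove Theorem 1(b) by a reduction from 3SAT. Let $B$ be a formula with variables $x_1,\dots,x_n$ and $m$ clauses of at most three literals each. We may assume that every variable occurs, and that no clause contains the same variable twice. The proof has three parts:

1. We encode $B$ in a directed graph, the *skeleton*.
2. We turn one copy of the skeleton into a valve.
3. We replace every arc of another copy of the skeleton by this valve.

### A. The Skeleton

The skeleton has *junctions* $p_0,\dots,p_n$ and $q_0,\dots,q_{m+1}$. It also has a *crossing* $f_{j,\sigma}$ for each literal $\sigma$ of each clause $j$. There are three kinds of arcs.

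- *Track arcs.* For $i\in[1:n]$ and $\beta\in\{0,1\}$, the track $T_{i,\beta}$ is a directed path from $p_{i-1}$ to $p_i$. Its interior nodes are the crossings $f_{j,\sigma}$ whose literal is made false by $x_i=\beta$, in increasing order of $j$.
- *Clause arcs.* For each crossing, these are $q_{j-1}\to f_{j,\sigma}$ and $f_{j,\sigma}\to q_j$.
- *Connectors.* These are $p_n\to q_0$ and $q_m\to q_{m+1}$.

Each crossing lies on exactly one track, and the clause indices strictly increase along each track.

A *traversal* is a simple path from $p_0$ to $q_{m+1}$ that may use arcs in either direction. It is *directed* if it uses every arc forward. It is *legal* if it obeys two rules.

- **Rule 1:** It does not use both track arcs that enter the same junction $p_i$.
- **Rule 2:** If it reaches a crossing by moving forward along a track arc, it does not leave that crossing by a clause arc.

**Lemma 6.** *(i) If $B$ is satisfiable, there is a directed traversal in which no track arc is immediately followed by a clause arc. (ii) If there is a legal traversal, then $B$ is satisfiable.*

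*Proof.* (i) Take a satisfying assignment $\beta_1,\dots,\beta_n$. Follow the tracks $T_{i,\beta_i}$ and the first connector. Then pass from each $q_{j-1}$ to $q_j$ through the crossing of a true literal, and take the last connector. The crossings of true literals are not on the chosen tracks, so this path is simple.

(ii) A legal traversal leaves $p_0$ along a track. By Rule 2 and simplicity, it follows this track to $p_1$. By Rule 1, it cannot turn back into the other track of $x_1$. Repeating the argument, we see that it begins with complete tracks $T_{1,\beta_1},\dots,T_{n,\beta_n}$ and then moves to $q_0$. Set $x_i=\beta_i$ for all $i$.

Suppose that the traversal has just reached $q_{j-1}$, where $j\in[1:m]$, and that the junctions visited so far are $p_0,\dots,p_n,q_0,\dots,q_{j-1}$. Its next node is a crossing $f$ of clause $j-1$ or clause $j$. Let $T$ be the track of $f$. We show that the traversal cannot leave $f$ along $T$.

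- If it moves forward along $T$, Rule 2 keeps it on $T$ until the end of the track. This end is a visited junction.
- If it moves backward along $T$, it either reaches the start of the track or leaves by a clause arc at an earlier crossing. That crossing belongs to a clause $j'\le j-1$, so the arc leads to $q_{j'-1}$ or $q_{j'}$. In each case the traversal reaches a visited junction.

Both options contradict simplicity. The traversal therefore leaves $f$ by a clause arc to an unvisited junction. This junction must be $q_j$, and $f$ must belong to clause $j$. Since $f$ was not visited earlier, its track was not chosen, so its literal is true. By induction on $j$, every clause is satisfied. ∎

### B. The Valve

Fix $c>C$ such that $2^c$ is rational and $\Phi_\kappa(c)\le\Phi_\kappa(C)+\varepsilon$. Fix an integer $L\ge2c$ such that

$$\frac1c+\frac1L\le\frac1C. \tag{6}$$

These constants do not depend on $B$. We use *high* nodes of power $\kappa$, *low* nodes of power $1$, and three kinds of edges.

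| Edge | Gain | Capacity from a high node | Capacity from a low node |
|---|---|---|---|
| slow | $(2^c-1)/\kappa$ | $c$ | $\psi_\kappa(c)$ |
| medium | $(2^{2c}-1)/\kappa$ | $2c$ | not used |
| fast | $2^L-1$ | at least $L$ | $L$ |

The valve $\mathcal K$ is the undirected network obtained from the skeleton as follows.

- All junctions and crossings are high nodes.
- Each track arc $x\to y$ becomes a path $x-u-y$ through a new low node $u$. The edge $xu$ is fast and the edge $uy$ is slow.
- Each clause arc becomes a medium edge.
- Each connector becomes a fast edge.

We call $q_{m+1}$ the *inlet* and $p_0$ the *outlet*. Thus the valve is meant to be crossed against the direction of its skeleton. All edges of $\mathcal K$ at the inlet and at the outlet are fast.

**Lemma 7.** *(i) If $B$ is satisfiable, $\mathcal K$ has a simple path from the inlet to the outlet on which every interior node has load at most $1/C$. (ii) If $B$ is unsatisfiable, every simple path from the outlet to the inlet has an interior node with load at least $1/\Phi_\kappa(c)$.*

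*Proof.* (i) Take the traversal of Lemma 6(i). Each of its track arcs is followed by a track arc or a connector. On the corresponding path in $\mathcal K$, each slow edge therefore lies between two fast edges.

Travel along this path in reverse. Every slow edge is now crossed from its high end, and has capacity $c$. Every other edge has capacity at least $2c$. Each load is therefore at most $1/c+1/L$, which is at most $1/C$ by (6).

(ii) The path corresponds to a traversal, which is not legal by Lemma 6(ii). If it violates Rule 1, it has two consecutive slow edges, which give a load of at least $2/c$. If it violates Rule 2, it crosses a slow edge from its low end and then takes a medium edge. This gives the load

$$\frac1{\psi_\kappa(c)}+\frac1{2c}=\frac1{\Gamma_\kappa(c)}.$$

The smaller of these two bounds is $1/\Phi_\kappa(c)$. ∎

### C. The Network

Take a new copy of the nodes of the skeleton, all high, and let $S=p_0$ and $D=q_{m+1}$. For each arc $a=(x\to y)$ of the skeleton, add a copy $\mathcal K_a$ of the valve and two edges:

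- a *tail edge* from $x$ to the inlet of $\mathcal K_a$, which is slow if $a$ is a clause arc and fast otherwise;
- a *head edge* from the outlet of $\mathcal K_a$ to $y$, which is slow if $a$ is a track arc and fast otherwise.

Both ends of these edges are high, so the slow ones have capacity $c$. The resulting network is reciprocal and has size $O(m^2)$. Its maximum degree is at most six, and it uses only the powers $1,\kappa$ and the three gains in the table.

*Suppose that $B$ is satisfiable.* Take the directed traversal of Lemma 6(i). Replace each arc $a$ by its tail edge, the path of Lemma 7(i) through $\mathcal K_a$, and its head edge. This gives a route.

The interior nodes of the valves have load at most $1/C$. At an inlet or an outlet, one edge is fast and the other has capacity at least $c$. The same holds at each relay of the outer skeleton, because two slow edges could meet there only if a track arc were followed by a clause arc. By (6), all loads are at most $1/C$. Hence $\mathsf C^\star\ge C$.

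*Suppose that $B$ is unsatisfiable,* and let $\mathcal P$ be any route. Each valve is attached to the rest of the network by only two edges, and contains neither $S$ nor $D$. Hence $\mathcal P$ crosses every valve that it enters from one terminal to the other. There are two cases.

- If $\mathcal P$ crosses some valve from outlet to inlet, Lemma 7(ii) gives a load of at least $1/\Phi_\kappa(c)$.
- Otherwise, $\mathcal P$ projects to a directed traversal of the outer skeleton. A directed simple path obeys Rule 1, so by Lemma 6(ii) it violates Rule 2. At the offending crossing, a slow head edge is followed by a slow tail edge. The load there is $2/c\ge1/\Phi_\kappa(c)$.

In both cases $\mathsf C_{\mathcal P}\le\Phi_\kappa(c)$. Hence $\mathsf C^\star\le\Phi_\kappa(C)+\varepsilon$, which proves the hardness of distinguishing the two kinds of networks.

Finally, the loads in these networks belong to a finite set that does not depend on $B$. We can therefore test in linear time whether a given route has $\mathsf C_{\mathcal P}>\Phi_\kappa(C)+\varepsilon$. An algorithm that finds such a route whenever $\mathsf C^\star\ge C$ would thus decide 3SAT. This completes the proof of Theorem 1(b). ∎

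**Remark 3.** The $2/3$ barrier is not caused by the use of approximate capacity. The graph above does not depend on $c$, so for $\kappa=1$ and a fixed $\delta\in(0,1/2)$ we may take $c=|V|^2$, $C=(1-\delta)c$ and $L=\lceil c/\delta\rceil$. Then (6) holds, and the gains have polynomially many bits. The two cases give $\mathsf C^\star\ge(1-\delta)c$ and $\mathsf C^\star\le2c/3$, while the $O(|V|)$ gap to the Shannon capacity is $o(c)$. Hence any constant ratio above $2/3$ is NP-hard also when routes are compared by their Shannon capacities.
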